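# Query Complexity of Submodularity by Design with Applications to Neural Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

FlexSubNet learns a submodular function by applying a concave function to a modular one, and obtains the concave function by integrating a black-box network twice. We ask how many network calls per input any such model needs, if it must keep its shape for every network and approximate every normalized, nondecreasing, 1-Lipschitz concave function within $\epsilon$. Linear quadrature that is exactly monotone needs $\Omega(\epsilon^{-1/2})$ calls. We determine the optimum over all models, up to constant factors, when a call returns $w\ge c_0\log^2(1/\epsilon)$ bits for an absolute constant $c_0$. With $\lambda=2+\log_w(1/\epsilon)$, monotone submodularity takes $\Theta(\lambda)$ calls. Monotone $\alpha$-submodularity, for any fixed $\alpha<1$, takes only $\Theta(\sqrt\lambda)$ calls, and $\Theta(\log\lambda)$ calls if the targets have bounded curvature and slopes bounded away from zero. The saving disappears if $\alpha$-submodularity is enforced through the differential inequality used in FlexSubNet. The lower bounds allow adaptive calls and unlimited computation.

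## 1 Introduction

A trainable set function is submodular *by design* if it is submodular for every parameter value. Greedy selection then keeps its guarantee on the learned function, however training ends. De and Chakrabarti [1] combine this property with a network of arbitrary architecture. Their model, FlexSubNet, is built from the function

$$\phi(x)=\int_0^x\!\!\int_a^\infty h(b)\,db\,da,\tag{1}$$

where $h\ge0$ is the network. They also give a variant for $\alpha$-submodular functions, which enforces $\varphi''\le\kappa\varphi'$ for a constant $\kappa$ depending on $\alpha$.

Evaluating (1) by nested quadrature takes many calls to $h$. Partly for this reason, they train two decoupled networks and obtain concavity only approximately, through a penalty. They also report that numerical integration makes the model slower than its baselines. We study how much of this cost is necessary.

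### 1.1 Our contributions

We view a model as a *wrapper*: a fixed algorithm that computes a set function by calling a black-box network.

**Models with few calls.** We give two replacements for (1).

*— Monotone submodular functions.* A search tree of tangent lines is exactly concave for every network. Its error falls exponentially in the number of calls.

*— Monotone $\alpha$-submodular functions.* For fixed $\alpha<1$, a shallower tree followed by a multiscale correction has error $2^{-\Omega(q^2)}$ after $q$ calls.

**Lower bounds for every wrapper.** We prove that these rates are optimal in the sense of Theorem 1. The lower bounds do not require the model to have the form $\varphi(m(S))$, so they also cover recursive models.

The table gives the number of calls for a scalar network with $L=\log_2(1/\epsilon)$ bits of precision. The remaining gaps close when a call returns $c_0L$ such numbers.

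| Guarantee, besides monotonicity | Concave targets | Sufficient | Necessary |
|---|---|---|---|
| Submodular | all, or smooth | $O(L)$ | $\Omega(L/\log L)$ |
| $\alpha$-submodular, fixed $\alpha<1$ | all | $O(\sqrt L)$ | $\Omega(\sqrt{L/\log L})$ |
| $\alpha$-submodular, fixed $\alpha<1$ | smooth | $O(\log L)$ | $\Omega(\log L)$ |

## 2 Related work

**Shape constraints in neural models.** Wehenkel and Louppe [2] obtain monotone functions by integrating a positive network, and [1] extends this to concavity. Both establish universality for exact integrals. Input convex networks [3] and deep submodular functions [4] instead restrict weights and activations. Neural spline flows [5] read an entire monotone spline from one call with a wide output. Our bounds describe the trade-off between output width and number of calls.

**Local filters.** The closest theoretical work is on local reconstruction, introduced by Saks and Seshadhri [6] for monotonicity and extended to the Lipschitz property in [7]. A filter always outputs a function with the property, and leaves valid inputs unchanged. Our tree follows the same coarse-to-fine principle. Lower bounds are known for nonadaptive [8] and adaptive [9] filters. They concern an oracle that stores the function itself, whereas our network may encode the target arbitrarily.

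**Local generation and cell probes.** Arbitrary encodings appear in constant-depth proof systems [10], where a circuit's range must equal a given language. They also appear in Viola's lower bound for sampling prefix sums [11]. Our wrappers must approximate one class while staying inside a larger one, and this gap produces the square-root and doubly logarithmic rates. Our proof borrows three standard ideas: conflicting certificates share a variable [12], probes can be counted in disjoint epochs [13], and a short message says little about a random one of many subproblems [14].

**Approximation theory.** The quadratic convergence of chord approximations is classical [15]. So are Faber–Schauder expansions and the dimension argument behind Proposition 2 [16].

## 3 Design of wrappers with few calls

### 3.1 Notation and main result

Let $F(s\mid S)=F(S\cup\{s\})-F(S)$. A monotone function $F:2^V\to\mathbb R$ is *$\alpha$-submodular* if $F(s\mid S)\ge\alpha F(s\mid T)$ for all $S\subseteq T$ and $s\notin T$. We allow $\alpha\in[0,1]$, so $\alpha=0$ asks only for monotonicity.

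Throughout, $0<\epsilon\le1/8$, $L=\log_2(1/\epsilon)$, and $n=|V|\ge1/\epsilon$ is a power of two. We use two classes of targets.

- $\Phi$ consists of the nondecreasing, concave, 1-Lipschitz functions on $[0,1]$ with $\phi(0)=0$. It contains the functions (1) with integrable $h$, after restriction to a bounded interval and rescaling.
- $\Phi_{\rm sm}\subset\Phi$ consists of the *smooth* targets, for which $\phi'\ge1/2$ and $\phi'$ is 1-Lipschitz.

**Wrappers.** A network is an arbitrary map $g$ from a set of addresses to $\{0,1\}^w$, where $w\ge2$. It holds all trainable parameters. A *wrapper* is a deterministic algorithm that, on input $S\subseteq V$, makes at most $q$ calls to $g$ and outputs a real number $F_g(S)$. It is

- *$\alpha$-safe* if $F_g$ is monotone and $\alpha$-submodular for every $g$;
- *$\epsilon$-universal* for a class if every $\phi$ in the class has a $g$ with $|F_g(S)-\phi(|S|/n)|\le\epsilon$ for all $S$;
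- *nonadaptive* if the addresses it calls depend only on $S$.

**Modules.** A *module* instead takes $x\in[0,1]$ and outputs $\varphi_g(x)$, with $\varphi_g(0)=0$. Its error is measured uniformly on $[0,1]$. It is $\alpha$-safe if every $\varphi_g$ is nondecreasing and satisfies

$$\varphi_g(x+u)-\varphi_g(x)\ge\alpha\,[\varphi_g(y+u)-\varphi_g(y)]\qquad(0\le x\le y\le y+u\le1).\tag{2}$$

Then $\varphi_g(m(S))$ is monotone and $\alpha$-submodular for every nonnegative modular $m$ with $m(V)\le1$. In particular, $m(S)=|S|/n$ turns a module into a wrapper.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for all $\alpha\in[0,1]$ and $w\ge c_0L^2$. Put $\gamma=\max\{\epsilon,1-\alpha\}$. The least number of calls of an $\alpha$-safe, $\epsilon$-universal wrapper is*

$$\Theta\Big(1+\log_w\tfrac1\gamma+\sqrt{\log_w\tfrac1\epsilon}\Big)\quad\text{for }\Phi,$$

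$$\Theta\Big(1+\log_w\tfrac1\gamma+\log\big(1+\log_w\tfrac1\epsilon\big)\Big)\quad\text{for }\Phi_{\rm sm}.$$

*For nonadaptive wrappers and the class $\Phi$, it is $\Theta(1+\log_w\frac1\epsilon)$. All implied constants are absolute, and modules attain the upper bounds.*

All proofs are in the appendix.

### 3.2 The limits of quadrature

A *linear rule with $q$ nodes* computes $\varphi_h(x)=\int h\,d\mu_x$. Here $\mu_x$ is a signed measure supported on at most $q$ points, it does not depend on $h$, and $\mu_0=0$. Nested trapezoidal and Clenshaw–Curtis rules have this form.

**Proposition 2.** *Suppose that $\varphi_h$ is nondecreasing for every continuous $h\ge0$. Alternatively, suppose that every $\mu_x$ is nonnegative and $\varphi_h$ is concave for every such $h$. Then all the $\mu_x$ are supported on one fixed set of at most $q$ points. Moreover, some $\phi\in\Phi_{\rm sm}$ is at distance at least $1/(256(q+1)^2)$ from every $\varphi_h$.*

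Thus a rule with positive weights that rescales its interior nodes to $[0,x]$ is neither monotone nor concave by design, although the exact integral is both.

### 3.3 Monotone submodular functions

**Knots.** A *knot* $(x,y,s)\in[0,1]^3$ records a position, a value and a tangent slope. A list of knots is *compatible* if consecutive knots $(x,y,s)$ and $(x',y',s')$ satisfy

$$x\le x',\qquad s\ge s',\qquad s'(x'-x)\le y'-y\le s(x'-x).\tag{3}$$

**Recursive model.** Take a $B$-ary tree of depth $t$, whose nodes serve as addresses. On input $x$, proceed as follows.

1. Read $B+1$ knots at the root. Output zero unless they are compatible, start at position and value zero, and end at position one. Assign the $B$ consecutive pairs to the children.
2. Move to the first child whose interval has positive length and contains $x$.
3. If this node has depth less than $t$, read $B-1$ knots and insert them between its two end knots. If the resulting list is compatible, assign its consecutive pairs to the children and return to step 2.
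4. Otherwise, when the depth is $t$ or the test fails, the node is a *leaf*. Output the linear interpolation of its two end knots.

**Theorem 3.** *For all integers $B\ge2$ and $t\ge1$, this module is 1-safe and makes at most $t$ calls. With $w=O(Bt\log B)$, it is $B^{-2t}$-universal for $\Phi$. A nonadaptive variant is $B^{-t}$-universal.*

With real outputs and $B=2$, the test in step 3 can be replaced by three sigmoids. The first places the new position inside the interval. The second places its value between the chord and the lower of the two end tangents. The third places its slope between those of the two new chords. Condition (3) then always holds.

### 3.4 Monotone $\alpha$-submodular functions

**Overview.** The tree refines an interval only $B$-fold per call, because the new slopes must be checked against each other. When $\alpha<1$, nearby slopes may be slightly out of order. Once the tree has found a piece on which the target is nearly linear, we can refine that piece by a much larger factor without such checks.

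**Multiscale correction.** Fix meshes $1=d_0>\dots>d_J$ and tolerances $e_0>\dots>e_J>0$, with all ratios $d_{j-1}/d_j$ and $e_{j-1}/e_j$ integers. At a leaf with end points $(x_0,y_0)$ and $(x_1,y_1)$, put $u=(x-x_0)/(x_1-x_0)$ and output

$$y_0+(y_1-y_0)\big(u+\hat r(u)\big),\qquad \hat r(u)=\sum_{j=1}^J e_j\sum_{0<i<1/d_j}\xi_{j,i}\,\big(1-|u/d_j-i|\big)_+.\tag{4}$$

The integer $\xi_{j,i}$ is read at the address $(\text{leaf},j,i)$ and clipped to $|\xi_{j,i}|\le e_{j-1}/e_j$. At most two terms per level are nonzero, so (4) takes at most $2J$ further calls.

**Theorem 4.** *Let $0\le\alpha\le1-\epsilon$, let $2\le B\le1/\epsilon$ be an integer, and put $\Lambda=\log_B(1/\epsilon)$. With $w=O(BL)$, there are $\alpha$-safe, $\epsilon$-universal modules making*

*(i) $O\big(1+\log_B\frac1{1-\alpha}+\sqrt\Lambda\big)$ calls, for $\Phi$;*

*(ii) $O\big(1+\log_B\frac1{1-\alpha}+\log(1+\Lambda)\big)$ calls, for $\Phi_{\rm sm}$.*

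## 4 Lower bounds

### 4.1 Arbitrary wrappers

**Theorem 5.** *There is an absolute constant $C$ such that every $\alpha$-safe wrapper with $q\ge1$ calls and $w\ge2$ satisfies the following.*

*(i) If it is $\epsilon$-universal for $\Phi_{\rm sm}$, then $\max\{\epsilon,1-\alpha\}\ge(qw)^{-Cq}$.*

*(ii) If it is $\epsilon$-universal for $\Phi$, then $\epsilon\ge(qw)^{-Cq^2}$.*

*(iii) If it is $\epsilon$-universal for $\Phi_{\rm sm}$, then $\epsilon\ge(qw)^{-C2^q}$.*

*(iv) If it is nonadaptive and $\epsilon$-universal for $\Phi$, then $\epsilon\ge(qw)^{-Cq}$.*

**Idea of the proof.** Take two targets, one of which is higher on a short window. Suppose that an input inside the window shares no relevant address with the window's ends. Then we can splice the two networks so that the ends are high and the inside is low, which violates safety. So some address is shared.

The shared addresses hold few bits. They cannot describe many independent subwindows, so inside a typical subwindow a new address must be shared. Each scale therefore costs a constant fraction of a call. The three rates in (i)–(iii) reflect how quickly the windows must shrink for the splice to cause a violation.

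### 4.2 Consequences for modules

**The exact exponent.** For concave modules, each call improves the order of convergence by exactly two.

**Proposition 6.** *Fix $q\ge1$. As $w\to\infty$, the least error on $\Phi$ of a 1-safe module with $q$ calls lies between $\Omega(w^{-2q})$ and $O((w/\log w)^{-2q})$.*

**The differential inequality.** On a domain rescaled to $[0,1]$, the condition of [1, Theorem 1] says that $e^{-\kappa x}\varphi'(x)$ is nonincreasing, where $\kappa=\ln(1/\alpha)$. On short intervals this is almost concavity, and it costs as much.

**Proposition 7.** *Fix $\kappa\ge0$. Suppose that every function $\varphi_g$ computed by a module is absolutely continuous, with $e^{-\kappa x}\varphi_g'(x)$ nonnegative and nonincreasing. If the module is $\epsilon$-universal for $\Phi_{\rm sm}$, then $\epsilon\ge(qw)^{-C_\kappa q}$, where $C_\kappa$ depends only on $\kappa$.*

## 5 Conclusion

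Exact concavity around a black-box network needs only logarithmically many calls, exponentially fewer than shape-preserving linear quadrature. Relaxing to $\alpha$-submodularity, for any fixed $\alpha<1$, reduces this to the square root, provided the calls are adaptive. For $w\ge c_0L^2$, these counts are optimal up to constants. The corresponding question for a function of several modular features remains open.

# Appendix

## A Limitations

We count calls, and make no claim about network size or ease of training. We have not run experiments.

The lower bounds treat the network as a black box. Each violation that we construct involves at most $4q$ addresses, so the bounds apply to any network family that can fit arbitrary answers at $4q$ addresses. They do not apply to models that restrict the network itself, such as [3, 4].

## B Proofs for Sections 3.2–3.4

Fix a function $\beta:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$, equals one on $[1/4,3/4]$, and has a 64-Lipschitz derivative. Two quadratic arcs on each side of the plateau give such a function. For an interval $H$, let $\beta_H$ be $\beta$ with its argument rescaled to $H$. Then $|\beta_H''|\le64/|H|^2$ almost everywhere.

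### B.1 Proof of Proposition 2

A continuous $h\ge0$ can isolate any point of a finite set. So the first hypothesis gives $0\le\mu_x\le\mu_1$, and every node is a node of $\mu_1$. Under the second hypothesis, $x\mapsto\mu_x(\{b\})$ is nonnegative and concave for each $b$. If it is positive anywhere, it is positive at $1/2$, so every node is a node of $\mu_{1/2}$.

In both cases the functions $\varphi_h$ lie in a space of dimension at most $q$. Split $[0,1]$ into $q+1$ equal intervals $H_i$ with centers $x_i$. There is a vector $\zeta$ with $\|\zeta\|_1=1$ and $\sum_i\zeta_i\varphi_h(x_i)=0$ for all $h$.

Put $a=1/(128(q+1)^2)$. For every binary vector $z$, the function

$$\phi_z(x)=x-x^2/4+a\sum_iz_i\beta_{H_i}(x)$$

belongs to $\Phi_{\rm sm}$. The choices $z_i=\mathbf 1[\zeta_i>0]$ and $z_i=\mathbf 1[\zeta_i<0]$ give values of $\sum_i\zeta_i\phi_z(x_i)$ that differ by $a$. One of these values has magnitude at least $a/2$, so that target is at distance at least $a/2$ from every $\varphi_h$. ∎

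### B.2 Proof of Theorem 3

**Safety.** The outcome of the test at a node depends only on $g$. If the root fails, the function is zero. Otherwise, the end knots of all leaves form a compatible list from left to right, and $\varphi_g$ interpolates it. By (3), the chord slopes are nonnegative and nonincreasing. Hence $\varphi_g$ is nondecreasing and concave.

**Rounding the target.** Fix $\phi\in\Phi$ and an integer $N$. Define a piecewise linear $\tilde\phi$ with $\tilde\phi(0)=0$. Its slope on $[(i-1)/N,i/N]$ is the chord slope of $\phi$, rounded up to a positive multiple of $1/N$. Then $\tilde\phi$ is concave with slopes in $[1/N,1]$. Both $\phi$ and $\tilde\phi$ exceed the linear interpolant of $\phi$ by an amount in $[0,1/N]$, so

$$\|\phi-\tilde\phi\|_\infty\le1/N.\tag{5}$$

Consider the knots $(x,\tilde\phi(x),s)$ in which $x,s\in[0,1]$ are multiples of $1/N$ and $s$ is a supergradient of $\tilde\phi$ at $x$. Each takes $O(\log N)$ bits. Their pairs $(x,s)$ form a staircase of $2N$ steps from $(0,1)$ to $(1,0)$. Every sublist, with repetitions allowed, is compatible. So the tree can store any such sublist of $B^t+1$ knots that runs from position zero to position one.

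**Universality.** Take $N=2B^{2t}$ and space the knots equally along the staircase. Each leaf has length $\Delta x$ and slope range $\Delta s$ with $\Delta x+\Delta s=2B^{-t}$. The chord error is at most $\Delta x\,\Delta s/4\le B^{-2t}/4$. With (5), the total error is at most $B^{-2t}$.

For the nonadaptive variant, let each test also require equally spaced positions. The path then depends only on $x$, and its $t$ addresses can be called together. With $N=2B^t$, the error is at most $B^{-t}/4+1/N\le B^{-t}$. ∎

### B.3 Proof of Theorem 4

Let $I_j$ denote linear interpolation on the mesh $d_j$.

**Lemma 8.** *(a) If $\sum_{j=1}^J2e_{j-1}/d_j\le\eta:=(1-\alpha)/2$, then the module (4) is $\alpha$-safe.*

*(b) Suppose that $r(0)=r(1)=0$ and $\|r-I_jr\|_\infty\le e_j/2$ for $0\le j\le J$. Then some admissible choice of the $\xi_{j,i}$ gives $\|r-\hat r\|_\infty\le e_J$.*

*Proof.* (a) Level $j$ of $\hat r$ has nodal values of magnitude at most $e_{j-1}$, so its slopes have magnitude at most $2e_{j-1}/d_j$. Thus $\hat r$ is $\eta$-Lipschitz. It vanishes at both ends, so $\varphi_g$ is continuous.

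On a leaf with chord slope $c$, the derivative of $\varphi_g$ lies in $[(1-\eta)c,(1+\eta)c]$. The chord slopes are nonnegative and nonincreasing. So for $x\le y$ outside a finite set,

$$\varphi_g'(x)\ge\frac{1-\eta}{1+\eta}\,\varphi_g'(y)\ge\alpha\,\varphi_g'(y)\ge0.$$

Integration gives (2).

(b) Let $\hat r_j$ be the sum of the first $j$ levels. We maintain $\|r-\hat r_j\|_\infty\le e_j$, which holds for $j=0$ because $I_0r=0$. Choose $\xi_{j,i}$ as an integer nearest to $(r-\hat r_{j-1})(id_j)/e_j$. It lies in the allowed range by induction. The function $\hat r_j$ is piecewise linear on the mesh $d_j$, and is within $e_j/2$ of $r$ at the mesh points. It is therefore within $e_j/2$ of $I_jr$, and within $e_j$ of $r$. ∎

In both parts of the theorem, we store knots of $\tilde\phi$ in the tree. On each leaf of positive length we apply Lemma 8 to

$$r(u)=\frac{\tilde\phi(x_0+u(x_1-x_0))-y_0}{y_1-y_0}-u.$$

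Since $y_1-y_0\le1$, the final error is at most $e_J+1/N$. Note that $\Lambda\ge1$.

**Part (i).** Set

$$N=\lceil2/\epsilon\rceil,\quad J=\lceil\sqrt\Lambda\rceil,\quad R=\lceil(2/\epsilon)^{1/J}\rceil,\quad\sigma=\frac\eta{2RJ},\quad d_j=R^{-j},\quad e_j=\sigma d_j.$$

Then $\sum_j2e_{j-1}/d_j=\eta$ and $e_J+1/N\le\epsilon$.

The slopes of $\tilde\phi$ are nonincreasing and lie in $[1/N,1]$. So we can cut $[0,1]$, at multiples of $1/N$, into at most $M=1+2\sigma^{-1}\ln N$ pieces on each of which the slopes differ by a factor of at most $1+\sigma$. Store these pieces in a tree of depth $t=\lceil\log_BM\rceil$, repeating knots as needed. On each piece $r$ is $\sigma$-Lipschitz, so $\|r-I_jr\|_\infty\le\sigma d_j/2=e_j/2$.

The number of calls is at most $t+2J$. The claimed bound follows from $\log_BR=O(\sqrt\Lambda)$ and $\log_B(J\ln N)=O(1+\log\Lambda)$.

**Part (ii).** Set $J=\lceil\log_2(1+\Lambda)\rceil$. Let $t$ be the least integer with $\delta:=B^{-t}\le\eta/(2BJ)$, and set

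$$d_j=B^{-(2^j-1)},\qquad e_j=\delta d_j^2,\qquad N=16/(\delta d_J)^2.$$

Then $\sum_j2e_{j-1}/d_j=2\delta BJ\le\eta$. Also $\epsilon^3\le d_J\le\epsilon$, so $e_J+1/N\le\epsilon$.

Use leaves of equal length $\delta$. Since $\phi'$ is 1-Lipschitz, (5) shows that interpolating $\tilde\phi$ on the mesh $\delta d_j$ has error at most

$$(\delta d_j)^2/8+2/N\le(\delta d_j)^2/4.$$

Since $\tilde\phi'\ge1/2$, we have $y_1-y_0\ge\delta/2$. Hence $\|r-I_jr\|_\infty\le e_j/2$. The number of calls is at most $t+2J$, which has the claimed order.

In both parts, $B\le1/\epsilon$ and $1-\alpha\ge\epsilon$ imply that each knot and each $\xi_{j,i}$ takes $O(L)$ bits. ∎

## C Proofs for Section 4

### C.1 The hard targets

For an integer $D\ge2$, let $K$ and $B$ be the least powers of two with

$$K\ge128D,\qquad B\ge32qwD^4.$$

Take a $B$-ary tree with levels $1,\dots,D$. A node $v$ at level $j$ has a *host* interval $H_v$ of length $\ell_j$, a concentric *window* $W_v$ of length $\omega_j\le\ell_j/2$, and a height $a_j$. The root's host is $[0,1]$. The hosts of the children split $W_v$ equally, so $\ell_{j+1}=\omega_j/B$. We use three families.

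| Family | $a_j$ | $\omega_j$ | Resulting $\ell_j$ |
|---|---|---|---|
| I | $\ell_j^2/K$ | $\ell_j/K$ | $(KB)^{-(j-1)}$ |
| II | $\ell_j/(KB^{j-1})$ | $a_j/4$ | $(4K)^{-(j-1)}B^{-j(j-1)/2}$ |
| III | $\ell_j^2/K$ | $a_j/4$ | $(4KB)^{-(2^{j-1}-1)}$ |

Write $j(v)$ for the level of $v$. Define $\phi_0$ by $\phi_0(0)=0$, $\phi_0'(0)=1$ and

$$\phi_0''=-\sum_v\frac{64a_{j(v)}}{\ell_{j(v)}^2}\,\mathbf 1_{H_v}.$$

For a vector $z$ with one bit per node, let

$$\phi_z=\phi_0+\sum_vz_v\,a_{j(v)}\,\beta_{H_v}.$$

Each bump's second derivative is dominated by its own term in $\phi_0''$, so $\phi_z$ is concave. In every family, level $j$ lowers the slope of $\phi_0$ by $64B^{j-1}a_j/\ell_j\le64/K$ in total. The bumps have zero derivative at $0$ and $1$, so $1/2\le\phi_z'\le1$ and $\phi_z\in\Phi$. In families I and III we also have $|\phi_z''|\le128D/K\le1$, so $\phi_z\in\Phi_{\rm sm}$.

In every family $a_{j+1}\le a_j/8$. Hence, on the window of a node $v$ at level $j$,

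$$\begin{aligned}\phi_z&\ge\phi_0+a_j&&\text{if }z_v=1,\\ \phi_z&\le\phi_0+a_j/4&&\text{if }z\text{ vanishes at }v\text{ and at all its ancestors.}\end{aligned}\tag{6}$$

Suppose from now on that

$$a_D\ge8\epsilon,\tag{7}$$

and that a wrapper approximates each $\phi_z$ within $\epsilon$ using some network $g_z$.

All window ends and centers are multiples of $\omega_D/2$. This number is a power of two and is at least $a_D/8\ge1/n$. So all these points are multiples of $1/n$.

### C.2 Revealing addresses level by level

Choose three objects independently:

- bits $z_v$, independently equal to one with probability $p=1/(4D^2)$;
- a uniform root-to-leaf path $v_1,\dots,v_D$;
- a uniform ordering of $V$.

Let $S(x)$ be the first $nx$ elements in the ordering. Put $P_j=S(\min W_{v_j})$ and $Q_j=S(\max W_{v_j})$. Let $X=S(x^*)$, where $x^*$ is the center of $W_{v_D}$.

We define disjoint address sets $C_1,\dots,C_D$ in turn. Let $\rho_{j-1}$ be the restriction of $g_z$ to $C_1\cup\dots\cup C_{j-1}$. Call a node $v$ *blocked* by $\rho_{j-1}$ if there is no $z'$ with $z'_v=1$ such that $g_{z'}$ extends $\rho_{j-1}$.

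If $v_j$ is blocked, put $C_j=\varnothing$. Otherwise take the lexicographically first such $z'$ for $v_j$. Let $C_j$ consist of the addresses called on inputs $P_j$ and $Q_j$ under $g_{z'}$, except those in earlier sets. Thus $|C_j|\le2q$.

Level $j$ is *good* if $v_j$ is not blocked and $z_{v_1}=\dots=z_{v_j}=0$.

**Lemma 9.** *The expected number of good levels is at least $D-1/2$.*

*Proof.* The root is never blocked. For $j\ge2$, condition on the ordering and on $v_1,\dots,v_{j-1}$. Then $\rho_{j-1}$ is obtained by reading at most $2qD$ answers of $g_z$, each at an address determined by the earlier answers. So it takes at most $2^{2qwD}$ values.

Let $b(\rho)$ be the number of children of $v_{j-1}$ blocked by $\rho$. If $\rho_{j-1}=\rho$, then $z$ vanishes at all these children, because $g_z$ itself extends $\rho$. Therefore $\Pr[\rho_{j-1}=\rho]\le e^{-pb(\rho)}$. Taking logarithms and averaging bounds $p\,\mathbb E\,b(\rho_{j-1})$ by the entropy of $\rho_{j-1}$, so

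$$p\,\mathbb E\,b(\rho_{j-1})\le2qwD.$$

The child $v_j$ is uniform and independent of $z$. Thus

$$\Pr[\text{level }j\text{ is not good}]\le\frac{2qwD}{pB}+Dp\le\frac1{4D}+\frac1{4D}.$$

Sum over $j$. ∎

Say that a set *hits* $C_j$ if the wrapper, run on that set with $g_z$, calls an address in $C_j$. For $P_j\subseteq Y\subseteq Q_j$, define the reflection $\bar Y=P_j\cup(Q_j\setminus Y)$.

**Lemma 10.** *Let level $j$ be good and let $P_j\subseteq Y\subseteq Q_j$.*

*(a) In families II and III, if the wrapper is 0-safe, then $Y$ hits $C_j$.*

*(b) In family I, if the wrapper is $\alpha$-safe and $1-\alpha\le a_D/8$, then $Y$ or $\bar Y$ hits $C_j$.*

*(c) In family I, if the wrapper comes from a 1-safe module, then $Y$ hits $C_j$.*

*Proof.* Let $g$ equal $g_{z'}$ on $C_j$ and $g_z$ elsewhere, and write $F=F_g$. The networks $g_z$ and $g_{z'}$ agree on the earlier address sets. So the runs on $P_j$ and $Q_j$ under $g$ are the same as under $g_{z'}$. The run on a set that does not hit $C_j$ is the same as under $g_z$.

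Write $W_{v_j}=[x_0,x_1]$ and $x=|Y|/n$. By (6) and (7),

$$F(P_j)\ge\phi_0(x_0)+\tfrac78a_j,\qquad F(Q_j)\ge\phi_0(x_1)+\tfrac78a_j,\tag{8}$$

$$F(Y)\le\phi_0(x)+\tfrac38a_j\quad\text{if }Y\text{ does not hit }C_j.\tag{9}$$

(a) If $Y$ does not hit $C_j$, then $F(Y)-F(P_j)\le\omega_j-a_j/2<0$. This contradicts monotonicity.

(b) Add the elements of $Q_j\setminus Y$ one at a time to both $P_j$ and $Y$. By $\alpha$-submodularity,

$$F(\bar Y)-F(P_j)\ge\alpha\,[F(Q_j)-F(Y)].\tag{10}$$

Suppose that neither set hits $C_j$, and put $\bar x=x_0+x_1-x$. Then (8)–(10) give

$$\frac{a_j}2\le[\phi_0(\bar x)-\phi_0(x_0)]-\alpha\,[\phi_0(x_1)-\phi_0(x)]\le\omega_j^2+(1-\alpha)\omega_j.\tag{11}$$

The last step uses that the two increments have equal length, and that both $\phi_0$ and $\phi_0'$ are 1-Lipschitz. But $\omega_j^2=a_j/K\le a_j/128$ and $(1-\alpha)\omega_j\le a_j/8$, a contradiction.

(c) By (2), $\varphi_g$ is concave on the multiples of $1/n$. So (8) gives $F(Y)\ge\phi_0(x)-\omega_j^2+\frac78a_j$, which is incompatible with (9). ∎

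### C.3 Proof of Theorem 5

The sets $C_j$ are disjoint, so $X$ hits at most $q$ of them. We always take $D\le2q+1$, so $4KB\le(qw)^{O(1)}$.

**Parts (ii) and (iii).** Use families II and III, respectively, with $D=q+1$. Every $\alpha$-safe wrapper is 0-safe. Under (7), Lemmas 9 and 10(a) show that $X$ hits at least $q+1/2$ sets in expectation, which is impossible. Hence $\epsilon>a_D/8$. The table in C.1 gives the two bounds.

**Part (i).** Use family I with $D=2q+1$, and suppose that $\max\{\epsilon,1-\alpha\}\le a_D/8$.

Condition on $z$, on $v_1,\dots,v_j$, and on $(P_i,Q_i)_{i\le j}$. These determine $C_j$ and whether level $j$ is good. The point $x^*$ is still distributed symmetrically about the center of $W_{v_j}$. Given its size, $X\setminus P_j$ is a uniform subset of $Q_j\setminus P_j$. So $X$ and $\bar X$ have the same conditional law.

By Lemma 10(b), at a good level $X$ hits $C_j$ with conditional probability at least $1/2$. Lemma 9 now gives

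$$q\ge\tfrac12\big(D-\tfrac12\big)=q+\tfrac14,$$

a contradiction. Hence $\max\{\epsilon,1-\alpha\}>a_D/8=(KB)^{-4q}/(8K)$.

**Part (iv).** Here the addresses do not depend on the target, so we may use new targets at each scale. Fix an ordering of $V$. Let $B$ now be the least power of two above $q^2w$, and put $\omega_j=(512B^2)^{-j}$. Suppose that $\omega_{q+1}\ge2\epsilon$.

Starting from $W_0=[0,1]$, we construct nested windows $W_j$ of length $\omega_j$ and disjoint address sets $C_j$ of size at most $q$, for $1\le j\le q+1$. They will have the property that $S(x)$ calls an address in $C_j$ for every multiple $x$ of $1/n$ in $W_j$.

Split $W_{j-1}$ into $B$ hosts of length $\ell=\omega_{j-1}/B$. Give each the height $a=\ell/(128B)=4\omega_j$. Define $2^B$ targets as in C.1, using only these hosts. The total drop in slope is $64Ba/\ell=1/2$, so the targets lie in $\Phi$.

The earlier address sets hold at most $q^2w<B$ bits. So two distinct vectors $z,z'$ have networks that agree on them. After exchanging the two if necessary, some host has $z_v=0$ and $z'_v=1$. Let $W_j$ be its concentric window of length $\omega_j=a/4$. As in C.1, its ends are multiples of $1/n$. Let $C_j$ be the new addresses called on $S(\min W_j)$. The splice in Lemma 10(a) gives the required property.

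An input in $W_{q+1}$ then makes $q+1$ calls, which is impossible. Hence $\epsilon>\omega_{q+1}/2\ge(qw)^{-Cq}$. ∎

### C.4 Proofs of Propositions 6 and 7

**Proposition 6.** Use family I with $D=q+1$. Under (7), Lemmas 9 and 10(c) force $q+1/2$ calls in expectation. Therefore $\epsilon>(KB)^{-2q}/(8K)$. For fixed $q$ we have $K=O(1)$ and $B=O(w)$, which gives the lower bound. For the upper bound, apply Theorem 3 with $t=q$ and branching factor $\Theta(w/\log w)$. ∎

**Proposition 7.** Repeat the proof of Theorem 5(i), with $K$ the least power of two that is at least $128D(1+\kappa)$. For $x\le y$ in a window of length $\omega_j$, we have $\varphi_g'(x)\ge e^{-\kappa\omega_j}\varphi_g'(y)$. So (10) holds with $e^{-\kappa\omega_j}$ in place of $\alpha$. The right side of (11) is then at most $(1+\kappa)\omega_j^2\le a_j/128$. Thus the conclusion of Lemma 10(b) follows from (7) alone, and we obtain $\epsilon>(KB)^{-4q}/(8K)$. ∎

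## D Proof of Theorem 1

**Upper bounds.** Choose $c_0$ so that $c_0BL$ bits suffice, whenever $2\le B\le1/\epsilon$, in Theorem 4 and in Theorem 3 with $t=\lceil\log_B(1/\epsilon)\rceil$. Take

$$B=\min\{\lfloor w/(c_0L)\rfloor,\lfloor1/\epsilon\rfloor\}.$$

Since $w/(c_0L)\ge\max\{3,\sqrt{w/c_0}\}$, either $\log B=\Omega(\log w)$ or $\log_B(1/\epsilon)=O(1)$. Use Theorem 4 when $1-\alpha\ge\epsilon$. Use Theorem 3 when $1-\alpha<\epsilon$, and for the nonadaptive claim.

**Lower bounds.** At least one call is needed, because no single function approximates both $x$ and $x/2$ within $1/8$. If $q>w$, then $q>L$ and all the claimed bounds hold. Otherwise $\log(qw)\le2\log w$. Then parts (i) and (ii) of Theorem 5 give the bound for $\Phi$, parts (i) and (iii) give the bound for $\Phi_{\rm sm}$, and part (iv) gives the nonadaptive bound. ∎

The table in Section 1.1 follows in the same way. For its upper bounds, take $B=2$ and split each answer into $O(1)$ numbers of $\lceil L\rceil$ bits. For its lower bounds, take $w=\lceil L\rceil$ in Theorem 5.
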